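# Low-Switching Exploration on a Fixed Clock via Action Pruning

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-switching reinforcement learning (RL) algorithms with non-linear function approximation watch the data to decide when to update. In their experiments, Li, Wang, Cheng and Yang (2023) replace their own rule, online sensitivity sampling, by batches that grow geometrically on a fixed timetable. We ask whether such a *clock* can provably do the same job. For the standard optimistic rule it cannot: with $B$ batches, the regret is $\Omega(T/B)$ on a two-action problem. We then give an oracle-efficient algorithm, *CAP*, for which it can. With horizon $H$ and eluder dimension $d$, CAP deploys $\widetilde O(dH)$ deterministic policies at times chosen before any data are seen. With high probability, the policy in *every* episode $t$ has suboptimality $\widetilde O(\sqrt{H^5d\log\mathcal N/t})$ plus a term of order $1/t$, where $\mathcal N$ is the covering number of the function class. Under an action gap, the whole bound is of order $1/t$. The number of updates is optimal up to logarithms, even among adaptive switching rules. For linear MDPs, so is the dependence of the leading term on $t$ and the dimension.

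## 1 Introduction

Deploying a policy often costs much more than collecting a trajectory, which motivates algorithms that seldom change their policy. With general function approximation, the usual approach is to update when recent samples look novel relative to earlier ones (Kong et al., 2021; Zhao et al., 2024). The algorithm LPO of Li et al. (2023) measures novelty by online sensitivity, and finds an $\varepsilon$-optimal mixture of policies with $\widetilde O(\mathrm{poly}(d)/\varepsilon^3)$ samples.

The implementation of LPO computes no sensitivities. It makes the length of batch $k$ proportional to $(1+1/K)^k$, as a rough substitute that comes without a guarantee. This suggests a question:

> *Can update times fixed in advance replace sensitivity sampling, with equally few updates and no loss in the rate of learning?*

The difficulty is that a clock cannot interrupt a bad policy. An optimistic learner may try a poor policy very late, and an adaptive rule stops it after a few informative samples. On a clock, the same policy runs for a whole batch. We therefore look for an algorithm whose deployed policies are all good. This is the *uniform last-iterate* (ULI) guarantee of Liu et al. (2024), which implies both regret and uniform-PAC bounds.

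We obtain it with **CAP** (***C**locked **A**ction **P**runing*). The algorithm alternates between exploring with the surviving actions and deleting actions that are provably suboptimal.

**Our Contribution**

- On a fixed geometric clock, CAP attains a ULI guarantee of order $\sqrt{d\log\mathcal N/t}$, and hence $\sqrt T$ regret, with $\widetilde O(dH)$ updates (Theorem 4.4). The same run has polylogarithmic regret under an unknown action gap. To our knowledge, this is the first ULI guarantee for RL with function approximation, and the first polynomial-time one for tabular MDPs.
- Under the assumptions of the main theorem of Li et al., the accuracy dependence improves from $\varepsilon^{-3}$ to $\varepsilon^{-2}$. The guarantee holds for every policy played from then on. No cover of the state-action space or of a bonus class is needed.
- Standard optimism fails on every clock with few batches (Proposition 5.1). Any algorithm with deterministic policies and a $1/\sqrt t$ last-iterate rate must switch $\Omega(dH)$ times in each of a geometric sequence of time windows (Proposition 5.2).

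**Related Work** With adaptive switching, Zhao et al. (2024) obtain leading regret $\widetilde O(\sqrt{dHT\log\mathcal N})$ using $\widetilde O(dH)$ updates, and Velegkas et al. (2022) obtain logarithmic regret under an action gap. These results do not control individual iterates. With $B$ prescheduled batches, the best bound we know for general function classes has the form $\sqrt T+T/B$ (Xiong et al., 2023; see Wang et al., 2021, for linear MDPs). It needs about $\sqrt T$ batches for $\sqrt T$ regret. Policy elimination needs far fewer batches in tabular MDPs (Qiao et al., 2022; Zhang et al., 2022) and in linear MDPs with a reachability condition (Qiao and Wang, 2023). Huang et al. (2022) study few deployments when only the final output is evaluated.

Liu et al. (2024) prove ULI bounds for bandits, and for tabular MDPs by elimination over all deterministic policies. They also show that an optimistic bandit algorithm can play a bad arm late, which is the mechanism behind Proposition 5.1. For linear MDPs, He et al. (2021) prove the weaker uniform-PAC guarantee with a leading term cubic in the dimension. Ours is quadratic.

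Several ingredients come from earlier work. Action elimination is due to Even-Dar et al. (2006), and Wagenmaker et al. (2022b) combine it with exploration in tabular MDPs. Using the bonus as an exploration reward follows Wang et al. (2020). The idea that first-order bounds make the cost of exploration lower order is from Wagenmaker et al. (2022a). We implement it with a logarithmic loss (Foster and Krishnamurthy, 2021; Ayoub et al., 2024) and an $\ell_1$ eluder argument (Liu et al., 2022).

**Notations** We write $\lesssim$ for inequality up to an absolute constant, and $\mathrm{clip}$ for projection onto $[0,1]$. For a function $g$, let $\bar g=\min\{1,|g|\}$. For a measure $w$, let $w(g)=\sum_zw(z)g(z)$. A dataset is viewed as the counting measure of its state-action pairs.

## 2 Preliminaries

**Markov Decision Process** We consider an episodic MDP with a countable state space $\mathcal S$, a finite action space $\mathcal A$, horizon $H$ and a fixed initial state $s_1$. A random initial state can be modelled by one extra step. The kernels $P_h$ and the deterministic rewards $r_h\ge0$ are unknown. Rewards are scaled so that $Q_h^*\le1$. There is an absorbing state $\perp$ with zero reward. Remark 4.6 covers discounted MDPs.

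Write $z=(s,a)$ and $\Delta_h(s,a)=V_h^*(s)-Q_h^*(s,a)$. By telescoping, every policy, including a randomized or history-dependent one, satisfies

$$
\mathrm{gap}(\pi):=V_1^*(s_1)-V_1^\pi(s_1)=\sum_{h=1}^H\mathbb E^\pi\,\Delta_h(s_h,a_h).\tag{1}
$$

**Clocks and Masks** A *clock* is a partition of the episodes into consecutive batches, fixed before interaction. The learner plays one deterministic Markov policy in each batch. A *mask* $M$ assigns a nonempty set $M_h(s)\subseteq\mathcal A$ to every step and state. An *$M$-policy* is any policy that takes only actions in these sets.

**Function Class and Sensitivity** The learner has a class $\mathcal F$ of real functions on $\mathcal S\times\mathcal A$, all vanishing at $\perp$. Let $\mathcal G=\{f-f':f,f'\in\mathcal F\}$. For a dataset $D$, a parameter $\beta$ and $p\in\{1,2\}$, define

$$
\mathrm{sen}_p(z\mid D)=\sup_{g\in\mathcal G}\frac{\bar g(z)^p}{\beta+D(|g|^p)}.\tag{2}
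$$

For $p=2$ this is a truncated form of the sensitivity score in LPO. We use it only to build bonuses.

## 3 Algorithms

### 3.1 Overview of the Algorithm

Phase $j\ge0$ consists of episodes $n,\dots,2n-1$, where $n=2^j$. With the complexity measures of Section 4, set

$$
d_n=\max\{1,\dim_E(\mathcal F,1/n)\},\qquad \beta_n=\ln\frac{3n^2\,\mathcal N(\mathcal F,n^{-3})^2}{\delta}.
$$

The parameters of the phase are

$$
\beta=\beta_n,\qquad K=50Hd_n(j+1)^2,\qquad \ell=\Big\lfloor\frac{n}{2HK^2}\Big\rfloor,\qquad m=K\ell.
$$

The phase is cut into $K$ batches of length $\lfloor n/K\rfloor$ or $\lceil n/K\rceil$. Elapsed time thus doubles every $K$ updates, much as it does with growth ratio $1+1/K$.

> **Algorithm 1: CAP**
>
> 1. Set $M_h(s)=\mathcal A$ for all $h,s$.
> 2. For each phase $j=0,1,2,\dots$:
>    - If $\ell=0$, play one deterministic Markov $M$-policy throughout the phase.
>    - Otherwise, for $k=1,\dots,K$, play $\pi_k=\textbf{Explore}(k)$ in batch $k$. Then update $M$ by **Prune**.

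**Reserved data.** Each batch has at least $2HK\ell$ episodes. From them we form $H$ large parts of $m$ episodes, labelled $h\le H$, and $KH$ small parts of $\ell$ episodes, labelled $(k',h)$ with $k'\le K$. The parts are disjoint. In a part whose label contains $h$, we record only the transition at step $h$.

Let $Z_{k,h}$ be the union of the large parts labelled $h$ from batches $1,\dots,k-1$ of the phase. Let $D_{k,h}$ be the union of the small parts labelled $(k,h)$ from the same batches. Define the width

$$
u_{k,h}(z)=5\sqrt{\beta\,\mathrm{sen}_2(z\mid Z_{k,h})},\qquad k\le K+1.
$$

It is nonincreasing in $k$, and it does not depend on the next states stored in $Z_{k,h}$.

**Regression oracle.** Given transitions $D=\{(z_i,r_i,s_i')\}$ and $v:\mathcal S\to[0,1]$, put $p_i(f)=f(z_i)-r_i$. Call $f\in\mathcal F$ *feasible* if all $p_i(f)\in[0,1]$. The oracle $\textbf{Fit}(D,v)$ returns a feasible function that minimizes, to within an additive $1$,

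$$
L(f)=\sum_i\Big[p_i(f)-\big(v(s_i')+\tfrac1n\big)\ln\big(p_i(f)+\tfrac1n\big)\Big].
$$

### 3.2 Outer Loop

At the end of a phase we bracket $Q^*$ and delete dominated actions.

> **Algorithm 2: Prune**
>
> Set $\overline V_{H+1}=\underline V_{H+1}=0$. For $h=H,\dots,1$:
>
> 1. Let $f^+=\textbf{Fit}(Z_{K+1,h},\overline V_{h+1})$ and $f^-=\textbf{Fit}(Z_{K+1,h},\underline V_{h+1})$.
> 2. Let $\overline Q_h=\min\{1,\mathrm{clip}(f^+)+u_{K+1,h}\}$ and $\underline Q_h=\max\{0,\mathrm{clip}(f^-)-u_{K+1,h}\}$.
> 3. Let $\overline V_h(s)$ and $\underline V_h(s)$ be their maxima over $a\in M_h(s)$.
>
> Return $M_h'(s)=\{a\in M_h(s):\overline Q_h(s,a)\ge\underline V_h(s)\}$, keeping $M_h(s)$ if this set is empty.

Bad actions may survive at poorly estimated states. The analysis shows that no surviving policy visits such states often. The next phase can then discard the data, explore freely inside the mask, and still play only good policies.

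### 3.3 Inner Loop

The inner loop seeks policies with large width. Odd batches use the width as a reward, and even batches use its square.

> **Algorithm 3: Explore$(k)$**
>
> Set $U_{H+1}=0$. Let $e=1$ for odd $k$ and $e=2$ for even $k$. For $h=H,\dots,1$:
>
> 1. Let $\hat f=\textbf{Fit}(D_{k,h},U_{h+1})$. Choose $\hat r\in\mathcal F$ matching the rewards in $D_{k,h}$.
> 2. Let $\rho_h=10\beta+5\sqrt{\beta\,D_{k,h}(\hat f-\hat r)}$.
> 3. Let $U_h(z)=\min\{1,\ u_{k,h}(z)^e+\mathrm{clip}(\hat f-\hat r)(z)+\rho_h\,\mathrm{sen}_1(z\mid D_{k,h})\}$.
> 4. Let $U_h(s)=\max_{a\in M_h(s)}U_h(s,a)$, and let $\pi_{k,h}(s)$ be a maximizer.

Each call reads its own reserved data, so no uniform convergence over bonuses is needed. These datasets are smaller by a factor $K$. That factor stays out of the leading term because the radius $\rho_h$ shrinks with the exploration value.

## 4 Theoretical Guarantee

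We first give the complexity measure and the assumptions.

**Definition 4.1** (Eluder dimension; Russo and Van Roy, 2013). A sequence $z_1,z_2,\dots$ is *$\alpha$-independent* if for each $i$ some $g\in\mathcal G$ has $\sum_{i'<i}g(z_{i'})^2\le\alpha^2$ and $|g(z_i)|>\alpha$. The dimension $\dim_E(\mathcal F,\varepsilon)$ is the greatest length of such a sequence over all $\alpha\ge\varepsilon$.

**Assumption 4.2** (Bounded complexity). For every $\varepsilon>0$, the dimension $\dim_E(\mathcal F,\varepsilon)$ and the sup-norm covering number $\mathcal N(\mathcal F,\varepsilon)$ are finite.

**Assumption 4.3** (Closedness). For every $h$ and every $v:\mathcal S\to[0,1]$ with $v(\perp)=0$, we have $r_h+P_hv\in\mathcal F$.

In particular $r_h\in\mathcal F$. All regression targets in CAP take values in $[0,1]$ and vanish at $\perp$, so every oracle call is feasible.

**Theorem 4.4** (Main Result: Last-Iterate Guarantee of CAP). *Let $\delta\in(0,1)$ and $\bar d_t=d_t\log_2^2(2t)$. The update times of CAP do not depend on the data, and $O(H\bar d_T\log(2T))$ of them occur in the first $T$ episodes.*

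*Under Assumptions 4.2 and 4.3, the following holds with probability at least $1-\delta$. For all $t\ge1$, every policy $\pi$ that respects the mask of episode $t$, and in particular the policy played, satisfies*

$$
\mathrm{gap}(\pi)\lesssim\sqrt{\frac{H^5\bar d_t\beta_t}{t}}+\frac{H^5\bar d_t^{\,3}\beta_t}{t},\tag{3}
$$

$$
\sum_{h=1}^H\mathbb E^\pi\big[\Delta_h(s_h,a_h)^2\big]\lesssim\frac{H^6\bar d_t^{\,3}\beta_t}{t}.\tag{4}
$$

The proof is in Appendix A. In the next two remarks, $d_t$ and $\beta_t$ are taken to grow polylogarithmically, and we write them as $d$ and $\beta$.

**Remark 4.5** (Regret and optimality). Summing (3) gives regret $\widetilde O(\sqrt{H^5d\beta T}+H^5d^3\beta)$ for all $T$ at once. If every nonzero $\Delta_h$ is at least $\Delta_{\min}$, then (1) and (4) give $\mathrm{gap}(\pi)=\widetilde O(H^6d^3\beta/(\Delta_{\min}t))$, and so polylogarithmic regret.

For a linear MDP of dimension $q$, both $d$ and $\beta$ are $\widetilde O(q)$. The leading term of (3) is then $\widetilde O(H^{5/2}q/\sqrt t)$. In $q$ and $t$, this matches the $\Omega(q\sqrt T)$ regret lower bound of Zhou et al. (2021).

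**Remark 4.6** (Discounted MDPs). Li et al. assume that $\|f\|_\infty\le W$ on $\mathcal F$, and their closedness condition gives $r+\gamma Pv\in\mathcal F$ for all $v:\mathcal S\to[0,W]$. Taking $v\equiv W$ shows $r\le(1-\gamma)W$. Hence $Q^*\le R:=\min\{W,1/(1-\gamma)\}$.

Divide $r$ and $\mathcal F$ by $R$, move to $\perp$ with probability $1-\gamma$ at each step, and truncate at $H=\widetilde O(1/(1-\gamma))$. Assumption 4.3 then holds. Every policy played after

$$
\widetilde O\Big(\frac{d\beta}{(1-\gamma)^7\varepsilon^2}+\frac{d^3\beta}{(1-\gamma)^6\varepsilon}\Big)
$$

trajectories is $\varepsilon$-optimal. The stated bound for the output mixture of LPO is $\widetilde O(d^3/((1-\gamma)^8\varepsilon^3))$, with logarithms of covering numbers suppressed.

## 5 Implementation and Lower Bounds

### 5.1 Implementation of CAP

A phase makes $O(KH)$ regression and interpolation calls. Evaluating the current policy at a state takes $O(|\mathcal A|\log(2t))$ evaluations of (2), including those that reconstruct the mask. No step optimizes over policies or jointly over several stages.

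For the tabular class with values in $[0,2]$, **Fit** returns empirical means and $\mathrm{sen}_p(z\mid D)=1/(\beta+\text{count of }z)$ away from $\perp$. CAP therefore runs in polynomial time. For a norm-bounded linear class, **Fit** is a convex program, and (2) is computed by bisection over convex programs.

### 5.2 Limitation of Optimism on a Clock

Take $H=1$ and two actions, both leading to $\perp$. Let $\mathcal F=\{f:f(1)\in[0,1],\ f(2)\in[0,\frac12]\}$, which has eluder dimension at most two. Before batch $k$, having seen $t_k$ samples, the standard optimistic rule chooses the action with the largest index

$$
\max\Big\{f(a):f\in\mathcal F,\ \sum_{i\le t_k}(f(a_i)-r_i)^2\le b_k\Big\}.
$$

Assume the radii $b_k>0$ are fixed in advance and $c_k=\sqrt{b_k/t_k}$ is strictly decreasing, with $c_1=\infty$.

**Proposition 5.1** (Failure of optimism). *For every clock and every $k$, some reward $r\in\mathcal F$ makes this rule play an action with gap at least $1/5$ throughout batch $k$. With $B$ batches in $T$ episodes, its worst-case regret is at least $T/(5B)$.*

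*Proof.* Until action 2 is tried, the indices in batch $i$ are $\min\{1,r(1)+c_i\}$ and $1/2$.

If $c_k\ge1/4$, take $r=(3/10,1/2)$. Action 1 is played in all batches up to and including $k$, and its gap is $1/5$.

If $c_k<1/4$, choose $c_k<c<\min\{c_{k-1},1/4\}$ and take $r=(1/2-c,0)$. Action 2 is first played in batch $k$, and its gap exceeds $1/4$.

For the regret bound, apply this to the longest batch. ∎

### 5.3 Necessity of Frequent Updates

**Proposition 5.2** (Switches per window). *Let $A,H\ge2$ and $C\ge1$. Suppose an algorithm plays deterministic Markov policies, with switching times that may depend on the data. Suppose that on every MDP with two non-terminal states, $A$ actions and horizon $H$, its gap in each episode $t$ is at most $C/\sqrt t$ with probability at least $3/4$.*

*Then on one such MDP, for every $t\ge128C^2$, its expected number of switches during episodes $(t/(128C^2),\,t]$ is at least $(A-1)(H-1)/2-1$.*

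The tabular class here has eluder dimension $2A$. The order $dH$ in Theorem 4.4 is therefore necessary. The proof is in Appendix B.

## 6 Conclusion

A geometric clock can replace sensitivity sampling as a switching rule. Pruning makes every available policy nearly optimal, so no batch has to be interrupted.

The result has two limits. The leading regret term is a factor $H^2$ above that of Zhao et al. (2024), who switch adaptively and also assume second-moment closedness. In addition, CAP is value-based and uses exact closedness. We do not prove LPO's robustness to transfer error for it, and we make no claim about the PPO implementation of LPO.

## A Main Analysis

### A.1 Proof Setup

Fix a phase with $\ell\ge1$, and condition on the earlier phases. Then $n\ge2HK^2\ge5000$ and $\beta\ge3$. Write $\mathcal N=\mathcal N(\mathcal F,n^{-3})$.

Let $\nu_{k,h}$ be the law of $(s_h,a_h)$ under $\pi_k$, and let $\mu_{k,h}=\sum_{i<k}\nu_{i,h}$. Write $U_h^k$ for the functions computed by **Explore**$(k)$, and put $x_k=U_1^k(s_1)$. For a measure $w$, define

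$$
\sigma_p(z\mid w)=\sup_{g\in\mathcal G}\frac{\bar g(z)^p}{1+w(\bar g^p)}.
$$

**Lemma A.1** (Good event). *With probability at least $1-\delta/n$, the conclusions of Lemma D.1 hold for every call to* **Fit** *in the phase, and for all $k\le K$, $h$ and $z$,*

$$
\mathrm{sen}_1(z\mid D_{k,h})\le3\sigma_1(z\mid\ell\mu_{k,h}),\qquad \mathrm{sen}_2(z\mid Z_{k,h})\le3\sigma_2(z\mid m\mu_{k,h}),\tag{5}
$$

$$
D_{k,h}(P_hU_{h+1}^k)\le2\ell\,\mu_{k,h}(P_hU_{h+1}^k)+\beta.\tag{6}
$$

*Proof.* Different parts use different episodes. We may therefore generate each recorded quantity when the algorithm first reads it, without changing the joint law.

The set $D_{k,h}$ is first read after $\pi_1,\dots,\pi_{k-1}$ and $U_{h+1}^k$ are determined. At that moment it consists of independent transitions, with $\ell$ starting from each $\nu_{i,h}$, $i<k$. So Lemmas C.1 and D.1 apply to it. Inequality (6) follows from Markov's inequality and the bound $\mathbb E\exp(X)\le\exp(2\mathbb EX)$ for $X\in[0,1]$.

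A state-action pair of $Z_{k,h}$ from batch $i$ has conditional law $\nu_{i,h}$, so Lemma C.1 applies to $Z_{k,h}$. The next states in $Z_{K+1,h}$ are first read after its pairs and the targets $\overline V_{h+1},\underline V_{h+1}$ are determined. So Lemma D.1 applies to both pruning regressions.

There are $4KH+2H\le3n$ events. Each fails with probability at most $\mathcal N^2\exp(-\beta)=\delta/(3n^2)$. ∎

For the rest of Appendix A we work on this event.

### A.2 Proof Sketch

The proof has three steps.

- The number $x_k$ bounds the expected exploration value at every step under every $M$-policy (Lemma A.2).
- Some odd batch and some even batch have small $x_k$ (Lemma A.3).
- The gap of any surviving action is bounded by the exploration value of its state (Lemma A.4).

The algorithm never needs to identify the two good batches.

### A.3 Analysis of CAP

**Lemma A.2** (Exploration values). *For all $k,h$,*

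$$
\min\{1,\ u_{k,h}^e+P_hU_{h+1}^k\}\le U_h^k\le u_{k,h}^e+P_hU_{h+1}^k+2\rho_h\,\mathrm{sen}_1(\cdot\mid D_{k,h}).\tag{7}
$$

*Consequently, $\mathbb E^\pi U_h^k(s_h)\le x_k$ for every $M$-policy $\pi$ and every $h$.*

*Proof.* Let $g_1=\hat f-(r_h+P_hU_{h+1}^k)$ and $g_2=\hat r-r_h$. Both lie in $\mathcal G$, and $g_2$ vanishes on $D_{k,h}$. Since $P_hU_{h+1}^k\in[0,1]$, definition (2) and Lemma D.1(b) give

$$
\begin{aligned}
|\mathrm{clip}(\hat f-\hat r)-P_hU_{h+1}^k|&\le\bar g_1+\bar g_2\\
&\le\big(2\beta+D_{k,h}(|g_1|)\big)\,\mathrm{sen}_1(\cdot\mid D_{k,h})\\
&\le\rho_h\,\mathrm{sen}_1(\cdot\mid D_{k,h}).
\end{aligned}
$$

This proves (7). Its lower bound gives $U_h^k(s)\ge P_hU_{h+1}^k(s,a)$ for all $a\in M_h(s)$. Thus $U_h^k(s_h)$ is a supermartingale under every $M$-policy. ∎

**Lemma A.3** (Good batches). *There are an odd $k$ and an even $k'$ such that*

$$
x_k\lesssim\sqrt{H\beta/m}+K\beta/\ell,\qquad x_{k'}\lesssim K\beta/\ell.
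$$

*Proof.* Define

$$
a_{k,h,1}=\ell\,\nu_{k,h}\big(\sigma_1(\cdot\mid\ell\mu_{k,h})\big),\qquad a_{k,h,2}=m\,\nu_{k,h}\big(\sigma_2(\cdot\mid m\mu_{k,h})\big).
$$

Applying Lemma B.2 for each $h$ and $p$ gives

$$
\sum_{k,h,p}\min\{1,a_{k,h,p}\}\le24Hd_n(j+1)^2<K/2.
$$

Each parity has $K/2$ indices. It therefore contains an index $k$ with $\sum_{h,p}\min\{1,a_{k,h,p}\}<1$, and hence with $\sum_{h,p}a_{k,h,p}<1$. Fix such a $k$.

The earlier policies of the phase are $M$-policies, so Lemma A.2 gives $\mu_{k,h}(P_hU_{h+1}^k)\le Kx_k$. By (6) and Lemma D.1(c),

$$
D_{k,h}(\hat f-\hat r)\le4K\ell x_k+13\beta,\qquad\text{so}\qquad\rho_h\lesssim\beta+\sqrt{\beta K\ell x_k}.
$$

By (5), $\sum_h\nu_{k,h}(\mathrm{sen}_1(\cdot\mid D_{k,h}))\le3/\ell$. Unrolling the upper bound of (7) along the greedy policy $\pi_k$ now yields

$$
x_k\lesssim\sum_h\nu_{k,h}(u_{k,h}^e)+\frac\beta\ell+\sqrt{\frac{K\beta}{\ell}\,x_k}.
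$$

Solving for $x_k$ gives $x_k\lesssim\sum_h\nu_{k,h}(u_{k,h}^e)+K\beta/\ell$.

Again by (5), $\sum_h\nu_{k,h}(u_{k,h}^2)\le75\beta/m$. This proves the even case. In the odd case, Cauchy–Schwarz gives $\sum_h\nu_{k,h}(u_{k,h})\le\sqrt{75H\beta/m}$. ∎

**Lemma A.4** (Every surviving policy is good). *Suppose $M$ contains all optimal actions. Then so does $M'$. For every $M'$-policy $\pi$, every odd $k$ and every even $k'$,*

$$
\mathrm{gap}(\pi)\le8Hx_k,\qquad\sum_h\mathbb E^\pi[\Delta_h^2]\le64H^2x_{k'}.
$$

*Proof.* Write $u_h=u_{K+1,h}$. By Lemma D.1(a) and (2), the error $g$ of either regression at step $h$ satisfies $\bar g\le u_h$. Put $T^+=\mathrm{clip}(r_h+P_h\overline V_{h+1})$ and $T^-=\mathrm{clip}(r_h+P_h\underline V_{h+1})$. Then

$$
T^+\le\overline Q_h\le T^++2u_h,\qquad T^--2u_h\le\underline Q_h\le T^-.\tag{8}
$$

Since $Q^*\le1$ and $M$ contains the optimal actions, backward induction gives $\underline Q_h\le Q_h^*\le\overline Q_h$ and $\underline V_h\le V_h^*\le\overline V_h$. An optimal action has $\overline Q_h(s,a)\ge V_h^*(s)\ge\underline V_h(s)$, so it survives.

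Let $E_h(s)=\max_{a\in M_h(s)}(\overline Q_h-\underline Q_h)(s,a)$, with $E_{H+1}=0$. Then $\overline V_h-\underline V_h\le E_h$, and (8) gives

$$
E_h(s)\le\max_{a\in M_h(s)}\min\{1,\ 4u_h+P_hE_{h+1}\}(s,a).\tag{9}
$$

For $a\in M_h'(s)$ we have $\underline V_h(s)\le\overline Q_h(s,a)$, and therefore

$$
\Delta_h(s,a)\le(\overline V_h-\underline V_h)(s)+(\overline Q_h-\underline Q_h)(s,a)\le2E_h(s).\tag{10}
$$

We claim that

$$
E_h\le4U_h^k,\qquad E_h^2\le16(H-h+1)\,U_h^{k'}.\tag{11}
$$

Both follow by backward induction. The first uses (9), the inequality $u_h\le u_{k,h}$ and the lower bound in (7). For the second, Jensen's inequality, the induction hypothesis and Cauchy–Schwarz give

$$
(4u_h+P_hE_{h+1})^2\le16\Big(u_h+\sqrt{(H-h)P_hU_{h+1}^{k'}}\Big)^2\le16(H-h+1)\big(u_{k',h}^2+P_hU_{h+1}^{k'}\big).
$$

Combining this with (9) and (7) completes the induction.

An $M'$-policy is also an $M$-policy. The lemma now follows from (1), (10), (11) and Lemma A.2. ∎

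**Proof of Theorem 4.4.** The batch boundaries depend only on $H$ and the numbers $d_n$. At most $\log_2(2T)$ phases begin by episode $T$, and each has at most $50H\bar d_T$ batches.

Phase $0$ has $\ell=0$. So Lemma A.1 holds in all phases with $\ell\ge1$, except with probability $\sum_{j\ge1}\delta2^{-j}=\delta$. On this event, Lemma A.4 shows inductively that no optimal action is ever deleted.

The left sides of (3) and (4) are at most $1$, which settles $t=1$. For $t\ge2$, consider the phase preceding the one that contains $t$. Its length satisfies $t/4<n\le t$. Its parameters satisfy $K\le50H\bar d_t$ and $\beta\le\beta_t$.

If that phase has $\ell=0$, then $t\lesssim H^3\bar d_t^{\,2}$ and both bounds are trivial. Otherwise $\ell\ge n/(4HK^2)$ and $m\ge n/(4HK)$, so

$$
\sqrt{\frac{H\beta}{m}}\lesssim\sqrt{\frac{H^3\bar d_t\beta_t}{t}},\qquad\frac{K\beta}{\ell}\lesssim\frac{H^4\bar d_t^{\,3}\beta_t}{t}.
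$$

Substituting into Lemmas A.3 and A.4 gives (3) and (4). ∎

## B The Number of Switches

Let $n=2^j$ and $\Gamma=6d_n(j+1)^2$. The first lemma adapts the standard argument of Russo and Van Roy (2013) and Kong et al. (2021).

**Lemma B.1** (Sum of sensitivities). *For $p\in\{1,2\}$ and any sequence of at most $n$ points, $\sum_i\sigma_p(z_i\mid z_1,\dots,z_{i-1})\le\Gamma$.*

*Proof.* Choose any $g_i\in\mathcal G$, and put

$$
y_i=\frac{\bar g_i(z_i)^p}{1+\sum_{i'<i}\bar g_i(z_{i'})^p}\le1.
$$

It suffices to bound $\sum_iy_i$. Indices with $\bar g_i(z_i)\le1/n$ contribute at most $1$. The others fall into $j$ classes, defined by $\alpha<\bar g_i(z_i)\le2\alpha$ for $\alpha=\frac12,\frac14,\dots,\frac1n$.

Fix a class and $\theta\in(0,1]$. An index in the class with $y_i\ge\theta$ has $\sum_{i'<i}\bar g_i(z_{i'})^p\le4\alpha^p/\theta$. Insert these indices, in order, into $\lceil4/\theta\rceil$ lists. By averaging, $i$ can be put in a list on whose current members $\sum\bar g_i^p\le\alpha^p$.

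Since $\alpha<1$, no truncation occurs at those members. Thus $g_i$ has $\ell_2$ norm at most $\alpha$ on them, while $|g_i(z_i)|>\alpha$. Each list is therefore $\alpha$-independent and has length at most $d_n$.

So at most $5d_n/\theta$ indices in the class have $y_i\ge\theta$. The $i$-th largest value in the class is then at most $5d_n/i$, and the class contributes at most $5d_n(1+\ln n)$. The total is at most $1+5d_nj(j+1)\le\Gamma$. ∎

**Lemma B.2** (Potential for fixed batches). *Let $\nu_1,\dots,\nu_K$ be distributions, and let $q$ be a positive integer with $Kq\le n$. Put $w_k=q\sum_{i<k}\nu_i$ and $a_k=q\,\nu_k(\sigma_p(\cdot\mid w_k))$. Then $\sum_k\min\{1,a_k\}\le2\Gamma$.*

*Proof.* Let $\theta_k=1/\max\{1,a_k\}$. In an auxiliary experiment, for $k=1,\dots,K$, draw $q$ independent points from $\nu_k$ and keep each with probability $\theta_k$.

Before any draw of round $k$, the multiset $Y$ of kept points has mean measure at most $w_k+\theta_kq\nu_k$. By the definition of $\sigma_p$, every $g\in\mathcal G$ satisfies

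$$
\theta_kq\,\nu_k(\bar g^p)\le\theta_ka_k\big(1+w_k(\bar g^p)\big)\le1+w_k(\bar g^p).
$$

Jensen's inequality gives, for every $z$,

$$
\mathbb E\,\sigma_p(z\mid Y)\ge\sup_{g\in\mathcal G}\frac{\bar g(z)^p}{1+\mathbb E\,Y(\bar g^p)}\ge\tfrac12\sigma_p(z\mid w_k).
$$

The next draw and its coin are independent of $Y$. The expected sum of sensitivities along the kept sequence is therefore at least $\frac12\sum_k\theta_ka_k=\frac12\sum_k\min\{1,a_k\}$. By Lemma B.1, that sum never exceeds $\Gamma$. ∎

**Proof of Proposition 5.2.** Use a start state with zero reward, and a winning state that pays $1$ and leads to $\perp$. At each step $h<H$, one action stays at the start. Each other action is an *exit*, leading to the winning state with probability $1/2$ and to $\perp$ otherwise. There are $J=(A-1)(H-1)$ exits, and a deterministic policy uses at most one. Call this the null MDP.

Fix $t\ge128C^2$ and put $t'=\lfloor t/(128C^2)\rfloor$. For an exit $a$, let $B_a$ be the event that $a$ is unused in episodes $t'+1,\dots,t$.

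Consider the alternative MDP in which $a$ succeeds with probability $1/2+\eta$, where $\eta=2C/\sqrt t\le1/4$. In it, every policy that avoids $a$ has gap at least $\eta$. Hence $B_a$ has probability at most $1/4$ under the alternative.

Draw the successive outcomes of every exit in advance. The event $B_a$ depends on the outcomes of $a$ only through the first $t'$ of them. Each has KL divergence $-\frac12\ln(1-4\eta^2)\le4\eta^2$ between the two MDPs. By Pinsker's inequality, the two probabilities of $B_a$ differ by at most $\sqrt{2t'\eta^2}\le1/4$.

In the null MDP, each exit is therefore used in the window with probability at least $1/2$. The expected number of distinct policies in the window is at least $J/2$. ∎

## C Concentration of Bonuses

**Lemma C.1** (Empirical and population sensitivity). *Let $D$ consist of a fixed number, at most $n$, of sequentially drawn points. Let $w$ be the sum of their conditional laws, and fix $p\in\{1,2\}$. With probability at least $1-\mathcal N^2\exp(-\beta)$, we have $\mathrm{sen}_p(z\mid D)\le3\sigma_p(z\mid w)$ for all $z$.*

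*Proof.* For $X\in[0,1]$, we have $\mathbb E\exp(-X)\le\exp(-\mathbb EX/2)$. Applying this conditionally to each point shows that, for fixed $g$,

$$
\mathbb E\exp\big(\tfrac12w(\bar g^p)-D(\bar g^p)\big)\le1.
$$

Apply Markov's inequality and a union bound over a $2n^{-3}$-cover of $\mathcal G$ of size $\mathcal N^2$. Passing from the cover to $\mathcal G$ changes each of $w(\bar g^p)$ and $D(\bar g^p)$ by at most $4n^{-2}$. With the stated probability, all $g\in\mathcal G$ therefore satisfy

$$
1+w(\bar g^p)\le2D(\bar g^p)+2\beta+3\le3\big(\beta+D(|g|^p)\big).
$$

The claim follows from the definitions. ∎

## D Analysis of the Regression Oracle

**Lemma D.1** (First-order regression bound). *Fix at most $n$ pairs $z_i$ and a function $v:\mathcal S\to[0,1]$ with $v(\perp)=0$. Let $D$ contain the rewards $r_h(z_i)$ and independent next states $s_i'\sim P_h(\cdot\mid z_i)$. Put $\hat f=\mathbf{Fit}(D,v)$, $f^*=r_h+P_hv$ and $\Lambda=D(\hat f-r_h)$. With probability at least $1-\mathcal N\exp(-\beta)$:*

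- (a) $D\big((\hat f-f^*)^2\big)\le24\beta$;
- (b) $D(|\hat f-f^*|)\le5\sqrt{\beta\Lambda}+8\beta$;
- (c) $\Lambda\le2D(P_hv)+11\beta$.

*Proof.* The function $f^*$ is feasible. For feasible $f$, write

$$
a_i=p_i(f)+\tfrac1n,\qquad a_i^*=p_i(f^*)+\tfrac1n,\qquad y_i=v(s_i')+\tfrac1n.
$$

Then $y_i\in[0,2]$ and $\mathbb Ey_i=a_i^*$. Let $\mathcal H(f)=\sum_i(\sqrt{a_i}-\sqrt{a_i^*})^2$.

For $x>0$ and $\lambda\in[0,1]$, we have $x^\lambda\le1+\lambda(x-1)$. Taking $x=\sqrt{a_i/a_i^*}$ and $\lambda=y_i/2$ gives

$$
\begin{aligned}
\mathbb E\exp\Big(-\tfrac14\big[a_i-a_i^*-y_i\ln(a_i/a_i^*)\big]\Big)
&\le\exp\Big(-\tfrac{a_i-a_i^*}{4}+\tfrac{a_i^*}{2}\big(\sqrt{a_i/a_i^*}-1\big)\Big)\\
&=\exp\Big(-\tfrac14\big(\sqrt{a_i}-\sqrt{a_i^*}\big)^2\Big).
\end{aligned}
$$

By independence and Markov's inequality, with probability at least $1-\exp(-\beta)$,

$$
\mathcal H(f)\le L(f)-L(f^*)+4\beta.
$$

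The feasible set is deterministic and has an internal $2n^{-3}$-cover of size at most $\mathcal N$. Take a union bound over this cover. Each summand of $L$ and of $\mathcal H$ is $2n$-Lipschitz in $a_i$, so rounding to the cover changes each total by at most $4/n\le1$. Since $L(\hat f)\le L(f^*)+1$, we obtain

$$
\mathcal H(\hat f)\le4\beta+3\le5\beta.
$$

Now take $f=\hat f$ and put $\xi_i=|\sqrt{a_i}-\sqrt{a_i^*}|$, so that $\sum_i\xi_i^2\le5\beta$.

For (a), sum the inequality $(a_i-a_i^*)^2\le4(1+1/n)\xi_i^2$.

For (b), use $|a_i-a_i^*|\le2\sqrt{a_i}\,\xi_i+\xi_i^2$ and $\sum_ia_i\le\Lambda+1$. Cauchy–Schwarz and $\beta\ge3$ give

$$
D(|\hat f-f^*|)\le2\sqrt{5\beta(\Lambda+1)}+5\beta\le5\sqrt{\beta\Lambda}+8\beta.
$$

For (c), sum $a_i\le2a_i^*+2\xi_i^2$ to get $\Lambda\le2D(P_hv)+2+10\beta\le2D(P_hv)+11\beta$. ∎
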